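\documentclass[journal, a4paper, 11pt, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ov}{\overline}

\title{Multi-Reduce and Its Asymptotically Optimal Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the communication cost of encoding a systematic erasure code across processors in the fully connected one-port $\alpha$-$\beta$ model with data-independent schedules. There are $K$ data processors with $n$ symbols each and $r\le K$ parity processors, and the designer may choose any array code that tolerates $f\le r$ erasures. The formula holds uniformly in all parameters as $L=\log_2(Kf/r)\to\infty$ and $n/L\to\infty$. It is attained by linear codes over $\mathbb C$ or a large finite field, and the lower bound also covers nonlinear codes over finite alphabets. For maximum distance separable (MDS) codes with $r=o(K)$, the optimal cost is $(1+o(1))\inf_{m\ge1}\{m\alpha\log_2K+(1+1/m)n\beta\}$, the same as for a single checksum. For every $r\le K$, some MDS code can be encoded with $(1+o(1))\log_2K$ rounds and bandwidth $(2+o(1))n$.
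\end{abstract}

\section{Introduction}
Coded computing protects a large computation by keeping parity data on spare processors. When there is no master node, the parities must be formed from data that is already spread over the machine. The communication needed for this can outweigh the benefit of coding.

Jeong, Low and Grover \cite{jlg} isolated this step in their coded Fast Fourier Transform (FFT) and named it \emph{multi-reduce}. Suppose that a message of $s$ symbols takes time $\alpha+s\beta$, and that $K$ processors hold $n$ symbols each. They encoded $r$ MDS parities in time $2(\lceil\log K\rceil\alpha+rn\beta)$, where $\log$ denotes $\log_2$ throughout. The factor $r$ limits their guarantee for the FFT to $o(\log K)$ parities. They suggested that weaker codes might be much cheaper, and asked for the trade-off between the cost of encoding and the number of failures tolerated.

In this work we determine that trade-off to first order. Let $f\le r\le K$ be the number of erasures to be tolerated and let $\delta=f/r$. When $\log(Kf/r)\to\infty$ and $n/\log(Kf/r)\to\infty$, the optimal cost over a large enough field is $1+o(1)$ times
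\begin{equation}\label{eq:main}
\inf_{m\ge1}\left\{\Big(\log\frac{Kf}{r}+(m-1)\log\frac{K}{r-f+1}\Big)\alpha+\max\Big(\frac{1+\delta+\dots+\delta^{m}}{1+\delta+\dots+\delta^{m-1}},\,\gamma\Big)n\beta\right\}.
\end{equation}
Here $m$ ranges over the integers, and $\gamma\in[1,4/3]$ is an explicit function of $r/K$ and $f/K$ that tends to $1$ when $f=o(K)$. The optimization is over codes as well as schedules, and a code may mix the $n$ coordinates of a processor. The upper bound is therefore not a statement about a prescribed code such as Reed--Solomon. The construction is probabilistic, and its lower-order constants are large.

The closest earlier work is by Wang and Raviv \cite{wr22,wr24}. With $O(\log K)$ rounds, they reduced the bandwidth of multi-reduce to order $\sqrt r\,n$ for an arbitrary prescribed code, and to order $n\log r$ for suitable Reed--Solomon codes. Encoders with bandwidth $O(rn)$ remain in use in fault-tolerant linear algebra \cite{spiizer}. The trade-off between rounds and bandwidth has been studied for all-to-all communication \cite{bruck} and for broadcast \cite{bdp,traff}. Broadcast is the time reversal of the case $r=1$, for which we claim no novelty. Recent bounds for all-reduce on general networks \cite{zhousun,yang} concern bandwidth alone.

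We also use ideas from circuit complexity. Valiant \cite{valiant} built superconcentrators of linear size, and generic coefficients turn a superconcentrator into an MDS encoder; see Drucker and Li \cite{drucker}. These facts suggest a cost of order $\alpha\log K+n\beta$. They do not give the leading constants, which require a one-port network whose depth is almost exactly $\log K$ and control over when each symbol is sent.

The contributions of this paper are the following.
\begin{itemize}
\item We construct one-port schedules with the connectivity of a superconcentrator that use only $\log K+\log\log K+O(1)$ rounds and bandwidth $O(n)$, and we build an encoder from them (Section~\ref{sec:alg}).
\item We prove a matching lower bound, which gives \eqref{eq:main} (Theorem~\ref{thm:main}).
\item For MDS codes and long messages, we show that the optimal bandwidth is asymptotically a staircase in the number of rounds. Each step lies within a bounded number of rounds of a multiple of $\log(K\log K)$ (Theorem~\ref{thm:mds}).
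\item We show that the distributed encoding step of the coded FFT can have negligible bandwidth, compared with one minimum-round transpose, for up to $K$ parities (Corollary~\ref{cor:fft}).
\end{itemize}

\section{System Model and Preliminaries}

\subsection{Distributed Computing Model}
There are $P=K+r$ processors, where $1\le r\le K$. Each of the $K$ \emph{systematic} processors starts with $n$ symbols and keeps them. Each of the $r$ \emph{parity} processors starts empty and ends with $n$ symbols. Every processor may relay and combine messages, and local computation is free. Symbols come either from a finite alphabet of size at least two, with arbitrary local operations, or from a field, with linear local operations.

\subsection{Fault Model}
Failures occur after encoding and erase whole processors. Fix $1\le f\le r$.

\begin{definition}[Encoder]
An \emph{encoder} is a protocol after which the stored contents of any $P-f$ processors determine all the data.
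\end{definition}

The case $f=r$ is the multi-reduce of \cite{jlg}, except that the scalar coefficients used there may now be $n\times n$ matrices. We write
\[
g=r-f,\qquad \delta=\frac fr,\qquad \rho=\frac rK,\qquad \phi=\frac fK,\qquad L=\log\frac{Kf}{r},\qquad \tau=\log\frac K{g+1}.
\]
Since $g+1\le r\le f(g+1)$, we have $0\le\tau\le L$. Let $G(u)=(1+\rho)u+\phi/u-2\phi$, and define $\gamma$ by
\begin{equation}\label{eq:gamma}
\frac1\gamma=\min_{0<u\le\phi}G(u)=
\begin{cases}
1-(1-\rho)\phi,&\phi(1+\rho)\le1,\\
2\sqrt{\phi(1+\rho)}-2\phi,&\phi(1+\rho)>1.
\end{cases}
\end{equation}
The minimizer is $u^*=\phi$ in the first case and $u^*=\sqrt{\phi/(1+\rho)}\ge1/2$ in the second. We have $1\le\gamma\le4/3$. Indeed $3/4\le G(\phi)\le1$, and in the second case $1/\gamma\ge\max\{2-2\phi,\,2\sqrt{\phi(1+\phi)}-2\phi\}>3/4$. For integers $m\ge1$ put
\[
T_m=L+(m-1)\tau,\qquad \psi_m=\frac{1+\delta+\dots+\delta^m}{1+\delta+\dots+\delta^{m-1}},\qquad B_m=\max\{\psi_m,\gamma\}.
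\]
Note that $\psi_m\le1+1/m$ and $1\le B_m\le2$. Finally, let $\Lambda=\log(K\log K)$.

\subsection{Communication Model}
We use the model of \cite{jlg}. The network is fully connected, and in each round a processor sends at most one message and receives at most one. The communication pattern and the message lengths do not depend on the data. If there are $C_1$ rounds and the longest message of round $t$ has $b_t$ symbols, the cost is
\[
C_1\alpha+C_2\beta,\qquad C_2=\sum_tb_t .
\]
We call $C_2$ the \emph{bandwidth}. After adding unused messages, we may assume that in round $t$ every processor $v$ sends $b_t$ symbols to $\pi_t(v)$, where $\pi_t$ is a permutation.

\begin{definition}[Schedule]
A \emph{schedule} is a sequence $(\pi_t,b_t)_{t=1}^T$ of permutations and real \emph{loads} $b_t\ge0$. Its load is $\sum_tb_t$. To \emph{scale} a schedule is to multiply all its loads by the same number.
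\end{definition}

\subsection{Cuts and Codes}
Write $\ov X$ for the complement of a set $X$ of processors. A \emph{cut} from $X$ to $Y$ is a chain $X\subseteq R_0\subseteq\dots\subseteq R_T\subseteq\ov Y$. We call $R_t$ its \emph{source side} at time $t$. The message sent by $v$ in round $t$ is \emph{cut} if $v\in R_{t-1}$ and $\pi_t(v)\notin R_t$. The \emph{capacity} of the cut is the total load of its cut messages. For disjoint $X,Y$, let $\mu(X,Y)$ be the minimum capacity. It is nondecreasing in both sets.

Equivalently, form the network with vertices $(v,t)$, memory edges $(v,t-1)\to(v,t)$ of infinite capacity, and message edges $(v,t-1)\to(\pi_t(v),t)$ of capacity $b_t$. Then $\mu(X,Y)$ is the maximum flow from $X\times\{0\}$ to $Y\times\{T\}$.

Call $(S,U)$ a \emph{critical pair} of size $k$, where $1\le k\le f$, if $S$ consists of $k$ systematic processors and $U$ of $k+g$ parity processors. The next lemma adapts a standard argument \cite{km,drucker}.

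\begin{lemma}\label{lem:cut}
The schedule of every encoder satisfies $\mu(S,U)\ge n|S|$ for all critical pairs. Conversely, a schedule with integer loads that satisfies these inequalities supports a linear encoder over every field with more than $\binom Pf$ elements.
\end{lemma}
\begin{proof}
Fix a critical pair of size $k$, a cut from $S$ to $U$, and the data outside $S$. By induction on $t$, everything held outside $R_t$ at time $t$ is a function of the cut messages. Erasing $S$ and the parity processors outside $U$ makes exactly $f$ erasures. So the contents of $U$, and hence the cut messages, determine the $nk$ symbols in $S$. Counting, or comparing dimensions, shows that the capacity is at least $nk$.

For the converse, fix a critical pair. Attach a source to each processor of $S$ at time $0$, and a sink to each processor of $U$ at time $T$, by edges of capacity $n$. Consider a cut of this network that leaves uncut exactly the new edges at $S'\subseteq S$ and $U'\subseteq U$. Let $k'=\min\{|S'|,|U'|-g\}$. The new edges contribute at least $n(k-k')$. If $k'>0$, then $(S',U')$ contains a critical pair of size $k'$, so the other edges contribute at least $nk'$. Thus there is an integral flow of value $nk$.

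Let every transmitted symbol and every final parity symbol be a linear combination, with indeterminate coefficients, of the symbols its processor holds. Forwarding symbols along the flow is one choice of coefficients. Hence some $nk\times nk$ minor of the map from the data in $S$ to the contents of $U$ is a nonzero polynomial. Each indeterminate is the weight of one edge of an acyclic circuit, so it enters this map affinely with a coefficient of rank at most one. The minor therefore has degree at most one in it.

There are at most $\binom Pf$ critical pairs, so the product of their minors has all individual degrees smaller than the field size. Choose a point where it does not vanish. After any $f$ erasures, subtract the contribution of the surviving data from the surviving parities and invert the corresponding minor.
\end{proof}

\subsection{Expanders}
Let $J_Q$ be the $Q\times Q$ matrix with all entries $1/Q$. Bipartite Ramanujan multigraphs exist in all sizes and degrees \cite{mss}. Consequently, for all $Q\ge1$ and $D\ge3$ there is an average $E$ of $D$ permutation matrices with
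\begin{equation}\label{eq:exp}
\|E-J_Q\|\le2/\sqrt D
\end{equation}
in operator norm. For a matrix $M$ write $M(X,Y)=\sum_{u\in X,v\in Y}M_{uv}$. Then $|M(X,Y)|\le\|M\|\sqrt{|X||Y|}$.

If $M$ is an average of permutation matrices, an \emph{$M$-sweep of load $a$} runs these permutations one per round, with equal loads that sum to $a$. If a cut has source side $R$ before the sweep and $R'$ after it, the sweep contributes at least $aM(R,\ov{R'})$ to the capacity.

\section{Distributed Encoding Algorithm}\label{sec:alg}
Our encoder alternates two kinds of phases. A \emph{burst} takes a bounded number of rounds, and the bursts carry almost all the bandwidth. A \emph{connector} takes many rounds and carries very little. A cut can avoid paying for a burst only by enlarging one of its sides, and the adjacent connector charges it for doing so.

\subsection{Connectors}
\begin{definition}[Connecting]
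A schedule \emph{connects size $k$} if $\mu(X,Y)\ge k$ for all disjoint $X,Y$ of size $k$. Several schedules \emph{jointly connect size $k$} if, for each such pair, one of them has $\mu(X,Y)\ge k$.
\end{definition}

These conditions are vacuous when $k$ exceeds half the number of processors. We first give a fractional form of Valiant's recursion \cite{valiant}.

\begin{lemma}\label{lem:halve}
Let $\Sigma$ have $T$ rounds and load $B$, and let $j\ge0$. There is a schedule on the same processors, with $T+512j$ rounds and load at most $2^{-j}B+16$, that connects size $k$ whenever $\Sigma$ connects size $2^jk$.
\end{lemma}
\begin{proof}
Let $Q$ be the number of processors, and take $E$ from \eqref{eq:exp} with $D=256$. Run an $E$-sweep of load $4$, then $\Sigma$ scaled by $1/2$, then another $E$-sweep of load $4$. This adds $512$ rounds and has load $B/2+8$.

Suppose that $\Sigma$ connects size $2k$, and consider a cut between $k$-sets $X$ and $Y$. Let $X'$ be the source side after the first sweep, and let $Y'$ be the complement of the source side before the second. If $|X'|\le\min\{2k,Q/2\}$, the first sweep contributes at least
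\[
4\big(k-E(X,X')\big)\ge4\big(k-k/2-\sqrt2\,k/8\big)\ge k.
\]
The same holds for $Y'$ and the second sweep. Otherwise both sets are larger than $\min\{2k,Q/2\}$. They are disjoint, so this minimum is $2k$, and the middle part contributes at least $k$. Now repeat the construction $j$ times.
\end{proof}

Different sets can be served by different networks, as in \cite{ddpw}. The next lemma runs such networks simultaneously despite the one-port restriction.

\begin{lemma}\label{lem:side}
Let $h,Q$ be powers of two with $hQ\le P<2hQ$. Let $\Sigma_1,\dots,\Sigma_h$ be schedules on $Q$ processors, each with at most $T$ rounds and load at most $B$. There is a schedule on $P$ processors, with $T+2\log h+2$ rounds and load $O(h^2(B+1))$, that connects size $k$ whenever the $\Sigma_i$ jointly connect size $k'=\lceil k/(4h)\rceil$.
\end{lemma}
\begin{proof}
Place $hQ$ processors in an $h\times Q$ array, and attach each remaining processor to a different array processor. A column with its attachments has at most $2h$ members. In the first phase, attached processors send to the array, and each column then performs the $\log h$ exchange rounds of a hypercube. All these loads are $1$. Every member of a column now has a path to every array processor of that column. In the second phase, row $i$ runs $\Sigma_i$, and each round takes the largest load among the rows. This phase has load at most $hB$. The third phase reverses the first.

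Suppose that a cut between $k$-sets $X,Y$ has capacity less than $k'$. The set $X$ meets at least $2k'-1$ columns, and at most $k'-1$ columns contain a cut message of the first phase. So there are $k'$ columns whose array processors all lie on the source side when the second phase begins. Likewise, there are $k'$ columns whose array processors all lie off the source side when it ends. In every row the cut separates these two sets of columns, so some row contributes at least $k'$. This is a contradiction. Scaling by $4h$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:conn}
Let $P\ge4$. The following schedules exist, with absolute implied constants.
\begin{enumerate}
\item[(a)] For each integer $0\le s\le\log\log P$, a schedule with at most $\log P+s+O(1)$ rounds and load $O(2^{-s}\log P)$ that connects all sizes.
\item[(b)] For each integer $1\le k_0\le P$, a schedule with at most $\log(P/k_0)+O(\log\log P)$ rounds and load $O(1)$ that connects all sizes $k\ge k_0$.
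\end{enumerate}
\end{theorem}
\begin{proof}
For bounded $P$, run all cyclic shifts with load $1$. So assume that $P$ is large.

(a) Let $\xi=1/512$ and $h=2^{13}$, and let $Q=2^d$ be as in Lemma~\ref{lem:side}. It suffices to find $h$ schedules on $Q$ processors, with at most $d+s+512$ rounds and load $O(1+2^{-s}d)$, that jointly connect all sizes. For $\Sigma_h$, apply Lemma~\ref{lem:halve} to the empty schedule with $j=\lceil\xi d\rceil$. The result has at most $d+512$ rounds and load at most $16$, and it connects every size $k>Q^{1-\xi}$.

For smaller sizes we combine the halving and doubling pattern of collective communication \cite{chan} with random routing \cite{vb}. Label the processors by pairs in $\{0,1\}^{d-s}\times\{0,1\}^s$, and call the first component the \emph{cluster}. Each round of the schedule $\Gamma$ flips one bit of the label:
\begin{itemize}
\item first the $s$ bits of the second component, with loads $2^{-1},\dots,2^{-s}$;
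\item then the $d-s$ cluster bits, each with load $2^{-s}$;
\item then the $s$ bits of the second component again, with loads $2^{-s},\dots,2^{-1}$.
\end{itemize}
Thus $\Gamma$ has $d+s$ rounds and load at most $2+2^{-s}d$. For any processors $x,y$, it carries a unit flow that spreads evenly over the cluster of $x$, corrects the cluster bits in order, and gathers at $y$. Say that two such flows \emph{collide} if they occupy the same cluster at one of the $d-s+1$ times of the middle phase. Flows that do not collide share no message.

Fix disjoint sets $X=\{x_1,\dots,x_k\}$ and $Y=\{y_1,\dots,y_k\}$ with $k\le Q^{1-\xi}$, and assign the labels uniformly at random. Given the labels of the earlier pairs, the labels of $(x_i,y_i)$ take any particular value with probability at most $4/Q^2$. A fraction $2^s/Q$ of all label pairs occupy a given cluster at a given time. So the conditional probability that the $i$th flow collides with an earlier one is at most
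\[
p=4k(d+1)2^s/Q\le\tfrac14Q^{-\xi/2},
\]
where we used $2^s\le\log P\le d+14$ and that $Q$ is large. The probability that at least $k/2$ flows collide with earlier ones is at most $2^kp^{k/2}\le Q^{-\xi k/4}$. Outside this event, $\mu(X,Y)\ge k/2$.

Let $\Sigma_1,\dots,\Sigma_{h-1}$ be independently labeled copies of $\Gamma$, scaled by $2$. They all fail on $(X,Y)$ with probability at most $Q^{-(h-1)\xi k/4}\le Q^{-3k}$. Since $\sum_{k\ge1}Q^{2k}Q^{-3k}<1$, some choice works for all pairs.

(b) Let $h$ be the least power of two with $h\ge48\ln P$, and take $Q$ as in Lemma~\ref{lem:side}. Let $k_1=\lceil k_0/(4h)\rceil$, and let $q$ be the largest power of two not exceeding $\max\{1,k_1/16\}$. Then $16\le Q/q\le128P/k_0$. Split the $Q$ processors at random into $q$ equal blocks. In each block, run the schedule of (a) with the largest allowed $s$, scaled by $4$. This takes at most $\log(P/k_0)+O(\log\log P)$ rounds, has load $O(1)$, and gives
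\[
\mu(X,Y)\ge4\sum_{\text{blocks }C}\min\{|X\cap C|,|Y\cap C|\}.
\]
If $q=1$, this schedule connects all sizes. Otherwise fix disjoint $k$-sets $X,Y$ with $k\ge k_1\ge16q$. If $\mu(X,Y)<k$, some union $Z$ of blocks has $|X\setminus Z|+|Y\cap Z|<k/4$. One of $Z,\ov Z$ has at most $Q/2$ members, and it contains more than $3k/4$ members of $X$ or of $Y$, respectively. For a fixed set of block indices, this has probability at most $\exp(-k/8)$, by Hoeffding's inequality for sampling without replacement \cite{hoeffding}. The failure probability is thus at most $2^q\exp(-k/8)\le\exp(-k/16)$.

Hence $h$ independent copies all fail on $(X,Y)$ with probability at most $P^{-3k}$, and some choice jointly connects all sizes $k\ge k_1$. Lemma~\ref{lem:side} gives a schedule of load $O(h^2)$ that connects all sizes $k\ge k_0$. Lemma~\ref{lem:halve} with $j=2\log h$ reduces its load to $O(1)$. These two steps add $O(\log\log P)$ rounds.
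\end{proof}

\subsection{Bursts}
The ideal traffic pattern of a burst is the doubly stochastic $P\times P$ matrix
\[
W_{uv}=\begin{cases}(1-\rho)/K,&u,v\text{ both systematic},\\ 0,&u,v\text{ both parity},\\ 1/K,&\text{otherwise}.\end{cases}
\]
If $R$ contains $xK$ systematic processors and omits $zK$ parity processors, then $W(R,\ov R)=K\Phi(x,z)$, where
\[
\Phi(x,z)=(1-\rho)x(1-x)+xz+(\rho-z)(1-x).
\]
Expanding gives
\begin{equation}\label{eq:PhiG}
\Phi(u,u+\rho-\phi)=uG(u).
\end{equation}

\begin{lemma}\label{lem:W}
If $(S,U)$ is a critical pair of size $k$ and $S\subseteq R\subseteq\ov U$, then $W(R,\ov R)\ge k/\gamma$. Moreover, for every $D\ge3$ there is an average $\widehat W$ of $D^2$ permutation matrices with $\|\widehat W-W\|\le4/\sqrt D$.
\end{lemma}
\begin{proof}
Let $u=k/K\le\phi$. Then $(x,z)\in[u,1]\times[u+\rho-\phi,\rho]$. Since $\Phi$ is concave in $x$ and affine in $z$, its minimum is at a corner. One corner is covered by \eqref{eq:PhiG}. At the others, $\Phi(u,\rho)=u(1-(1-\rho)u)\ge uG(\phi)$ and $\Phi(1,z)=z\ge u\ge uG(\phi)$. All these values are at least $u/\gamma$.

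Let $\Pi$ swap the parity processors with $r$ distinct systematic processors and fix the rest. Then $W=(J_K\oplus I_r)\Pi(J_K\oplus I_r)$. To obtain $\widehat W$, replace both copies of $J_K$ by the matrix $E$ of \eqref{eq:exp}. All factors have norm $1$, so the error is at most $4/\sqrt D$.
\end{proof}

\subsection{The Schedule}
Fix an integer $m\ge1$ and constants $0<w\le1/2$ and $\delta_0>0$. For now assume that $\delta\ge\delta_0$ and $P\ge4$. Let
\[
\eta=\frac{w^2\delta_0}{64},\qquad H=\lceil1/\eta\rceil,\qquad k_0=\max\{1,\lceil wg\rceil\},\qquad a_i=\frac{B_m\delta^i}{1+\delta+\dots+\delta^m}\quad(0\le i\le m).
\]
Take $\widehat W$ from Lemma~\ref{lem:W} with $D=\lceil16/\eta^2\rceil$, so that $\|\widehat W-W\|\le\eta$.

\begin{algorithm}[Encoding Schedule]\label{alg}
Run burst $0$, connector $1$, burst $1$, \dots, connector $m$, burst $m$, defined as follows.
\begin{enumerate}
\item Burst $i$ consists of $H$ consecutive $\widehat W$-sweeps, each of load $a_i/H$.
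\item Connector $m$ is the schedule of Theorem~\ref{thm:conn}(a) with $s=\lfloor\log\log P\rfloor$, scaled by $w$.
\item If $g=0$, the other connectors equal connector $m$. If $g>0$, each is the schedule of Theorem~\ref{thm:conn}(b) for $k_0$, scaled by $w$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:correct}
In Algorithm~\ref{alg}, every critical pair $(S,U)$ of size $k$ has $\mu(S,U)\ge(1-w)k$.
\end{theorem}
\begin{proof}
Fix a cut from $S$ to $U$, and let $k'=\lceil k/\delta\rceil$. Since $k\le f$, we have $k\le k'\le k+g$.

\emph{Case 1: $k'>wK/4$.} Here $k\ge\delta k'/2>w\delta_0K/8$, and we count only the bursts. If a sweep starts with source side $R$ and ends with $R'$, then Lemma~\ref{lem:W} gives
\[
\widehat W(R,\ov{R'})\ge\widehat W(R,\ov R)-|R'\setminus R|\ge k/\gamma-\eta P-|R'\setminus R|.
\]
The loads of the sweeps sum to $B_m\in[\gamma,2]$, and each is at most $2\eta$. The sets $R'\setminus R$ are disjoint. So the capacity is at least
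\[
k-4\eta P\ge k-w^2\delta_0K/8\ge(1-w)k.
\]

\emph{Case 2: $k'\le wK/4$.} All entries of $W$ are at most $1/K$. Hence, whenever $|X|\le\min\{k',|Z|\}$, both $\widehat W(X,Z)$ and $\widehat W(Z,X)$ are at most
\[
|X||Z|/K+\eta\sqrt{|X||Z|}\le\tfrac w2|Z|.
\]
Let $X_i$ and $Y_i$ be the source sides before and after burst $i$. Choose $U'\subseteq U$ of size $k'$. Burst $i$ contributes at least $a_i\widehat W(X_i,\ov{Y_i})$, and
\begin{align}
\widehat W(X_i,\ov{Y_i})&\ge k-\widehat W(S,Y_i)\ge k-\tfrac w2|Y_i|,\label{eq:left}\\
\widehat W(X_i,\ov{Y_i})&\ge k'-\widehat W(\ov{X_i},U')\ge k/\delta-\tfrac w2|\ov{X_i}|.\label{eq:right}
\end{align}
If $k\ge k_0$ or $i=m$, then connector $i$ contributes at least $w\min\{|Y_{i-1}|,|\ov{X_i}|\}$.

Suppose that $k\ge k_0$. The sizes $|Y_{i-1}|$ are nondecreasing in $i$, and the sizes $|\ov{X_i}|$ are nonincreasing. So for some $j\in\{0,\dots,m\}$, the minimum equals $|Y_{i-1}|$ for $i\le j$ and $|\ov{X_i}|$ for $i>j$. For $i<j$, burst $i$ and connector $i+1$ together contribute at least $a_ik$, by \eqref{eq:left} and $a_i\le2$. For $i>j$, burst $i$ and connector $i$ together contribute at least $a_ik/\delta=a_{i-1}k$, by \eqref{eq:right}. No phase is counted twice, so the capacity is at least
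\[
k\sum_{i<m}a_i=kB_m/\psi_m\ge k.
\]

Finally suppose that $k<k_0$, so that $k<wg$. If $|\ov{X_m}|\le|Y_{m-1}|$, connector $m$ alone contributes at least $w|U|>k$. Otherwise it contributes at least $w|Y_{m-1}|\ge\sum_{i<m}a_i\frac w2|Y_i|$. Adding the bursts $i<m$ and using \eqref{eq:left} again gives at least $k\sum_{i<m}a_i\ge k$.
\end{proof}

\section{Communication Cost of Encoding}
We first bound the cost of the construction, and remove the restriction $\delta\ge\delta_0$. We then show that it cannot be improved to first order.

\begin{theorem}\label{thm:upper}
For every $m\ge1$ and $0<\epsilon<1$ there is $c$ with the following property. If $L\ge c$, then over every field with more than $\binom Pf$ elements there is a linear encoder with
\[
C_1\le T_m+c\log L,\qquad C_2\le(B_m+\epsilon)n+C_1 .
\]
If $f=r$, it also satisfies $C_1\le m\Lambda+c$.
\end{theorem}
\begin{proof}
Let $A=\lceil10/\epsilon\rceil$ and $\delta_0=1/(2A)$. First let $\delta\ge\delta_0$. Algorithm~\ref{alg} has load $B_m+O(mw)$, with an absolute implied constant. Scale it by $n/(1-w)$ and round each load up. Theorem~\ref{thm:correct} and Lemma~\ref{lem:cut} give an encoder, and the bound on $C_2$ holds when $w$ is small enough in terms of $m$ and $\epsilon$.

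In counting rounds, we let constants depend on $m$ and $\epsilon$. The bursts take $O(1)$ rounds. Since $\delta\ge\delta_0$, we have $\log P\le L+O(1)$, so connector $m$ takes at most $L+O(\log L)$ rounds. Since $k_0\ge w(g+1)/2$, each other connector takes at most $\tau+O(\log L)$ rounds. If $f=r$, every connector takes at most $\Lambda+O(1)$ rounds.

Now let $\delta<\delta_0$. Divide both the systematic and the parity processors as evenly as possible among $\lfloor r/(Af)\rfloor$ groups, giving the larger shares to the first groups. The group sizes satisfy $Af\le r_i\le2Af$ and $r_i\le K_i$. They take at most four values $(K_i,r_i)$, and the parameter $L$ of each group is within $2$ of the original one. It suffices that each group tolerate $f$ erasures.

Use Algorithm~\ref{alg} with $m=1$ in each group. There $\delta_0\le f/r_i\le1/A$ and $f/K_i\le1/A$, so $B_1\le1+2/A$ by \eqref{eq:gamma}. The two bursts thus have loads at most $1+2/A$ and $2/A$. Bursts have the same number of rounds in all groups. We pad the connectors with empty rounds so that the bursts are simultaneous, and we use the same schedule for groups with the same $(K_i,r_i)$. The combined load is at most $1+4/A+O(w)$, in $L+O(\log L)$ rounds. Scale and round as before, and use $B_m\ge1$ and $T_m\ge L$.
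\end{proof}

The lower bounds use \emph{windows}, that is, intervals of consecutive rounds, possibly empty. For a window $I$, let $b_{<I}$, $b_I$ and $b_{>I}$ be the loads before, inside and after it. Let $\mu_I$ refer to the schedule restricted to $I$. To separate $S$ from $U$, it is enough to delete the messages sent by $S$ before $I$, a minimum cut inside $I$, and the messages received by $U$ after $I$. By Lemma~\ref{lem:cut}, every encoder and every critical pair of size $k$ therefore satisfy
\begin{equation}\label{eq:window}
nk\le k\,b_{<I}+\mu_I(S,U)+(k+g)\,b_{>I}.
\end{equation}
We also use the fact that at most $2^\ell$ processors have a path to a given processor within $\ell$ rounds.

\begin{theorem}\label{thm:lower}
For every $m\ge1$ and $\epsilon>0$ there is $c$ such that, if $L\ge c$, every encoder satisfies the following.
\begin{enumerate}
\item[(a)] $C_1\ge L$.
\item[(b)] $C_2\ge(\gamma-\epsilon)n$.
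\item[(c)] If $C_1\le T_{m+1}-c$, then $C_2\ge(\psi_m-\epsilon)n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $I$ consist of the last $\ell$ rounds, where $\ell<L$. At most $r2^\ell<Kf$ pairs of a systematic and a parity processor are joined by a path within $I$. So some systematic processor reaches at most $f-1$ parity processors, and misses at least $g+1$. This gives a critical pair of size $1$ with $\mu_I=0$, and \eqref{eq:window} yields
\begin{equation}\label{eq:last}
n\le b_{<I}.
\end{equation}
In particular, $I$ cannot be the whole schedule.

(b) By \eqref{eq:last}, $C_2\ge n$. If $f\le\sqrt K$, this suffices, because $\gamma\le1/(1-K^{-1/2})$ and $K\ge2^L$. So let $f>\sqrt K$, and put $k=\lfloor u^*K\rfloor$.

Let $M$ be the average of the permutation matrices of the schedule, with weights $b_t/C_2$. It is doubly stochastic. Hence its total weight $\nu$ from systematic to parity processors equals its total weight in the other direction, and $\nu\le r$. Choose a uniformly random critical pair $(S,U)$ of size $k$. Let $R$ consist of $S$ and the parity processors outside $U$. The constant chain $R$ is a cut, so $nk\le C_2M(R,\ov R)$. With $x=k/K$ and $y=(k+g)/r$,
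\begin{align*}
\mathbb E\,M(R,\ov R)&\le(K-\nu)x(1-x)+(r-\nu)y(1-y)+\nu\big(xy+(1-x)(1-y)\big)+1\\
&=Kx(1-x)+ry(1-y)+\nu(1-x-y)^2+1.
\end{align*}
The term $1$ accounts for sampling without replacement. For distinct systematic $u,v$, the probability that $u\in R$ and $v\notin R$ is $x(1-x)K/(K-1)$, which adds at most $1/2$ in total. The same applies to the parity processors when $r\ge2$.

The last expression is largest at $\nu=r$, where it equals $K\Phi(x,\rho y)+1=kG(x)+1$ by \eqref{eq:PhiG}. Thus $C_2\ge n/(G(x)+1/k)$. Either $x=u^*=\phi$ and $k>\sqrt K$, or $u^*\ge1/2$ and $|x-u^*|\le1/K$. In both cases $G(x)+1/k=1/\gamma+O(K^{-1/2})$.

(c) Let $A=\lceil2/\epsilon\rceil$ and $k=\min\{f,A(g+1)\}$. Then
\[
\frac{k+g}k\le\frac{1+1/A}\delta,\qquad 2k+g\le3A(g+1).
\]
Let $\ell_0=\max\{0,\lfloor\tau-\log(3A)\rfloor\}$. Consider a window $I$ of at most $\ell_0$ rounds and a set $U$ of $k+g$ parity processors. If $I$ is nonempty, at most $(k+g)2^{\ell_0}\le K-k$ processors reach $U$ within $I$. So there is a critical pair $(S,U)$ with $\mu_I(S,U)=0$, and this is also true for empty $I$. By \eqref{eq:window},
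\begin{equation}\label{eq:mid}
\frac n{1+1/A}\le b_{<I}+\frac{b_{>I}}\delta .
\end{equation}
If $c\ge m(\log(3A)+1)+1$ and $C_1\le T_{m+1}-c$, we can split the schedule into consecutive windows $I_0,\dots,I_m$, where the first $m$ have at most $\ell_0$ rounds and the last has fewer than $L$. All of them satisfy \eqref{eq:mid}, the last one by \eqref{eq:last}. Multiply the inequality for $I_j$ by $\delta^{m-j}$ and add. The coefficient of $b_{I_i}$ is
\[
\sum_{j>i}\delta^{m-j}+\sum_{j<i}\delta^{m-j-1}=1+\delta+\dots+\delta^{m-1}
\]
for every $i$. Hence $C_2\ge n\psi_m/(1+1/A)\ge(\psi_m-\epsilon)n$.
\end{proof}

Comparing the two bounds gives the main theorem.

\begin{theorem}\label{thm:main}
Let $1\le f\le r\le K$, and let the symbols come from a field with more than $\binom Pf$ elements. As $L\to\infty$ and $n/L\to\infty$, the optimal communication cost of an encoder is
\[
(1+o(1))\inf_{m\ge1}\big\{T_m\alpha+B_m\,n\beta\big\},
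\]
uniformly in $K,r,f$ and $\alpha,\beta\ge0$. The lower bound needs only $L\to\infty$. It holds for linear encoders over every field and for arbitrary encoders over every finite alphabet.
\end{theorem}
\begin{proof}
Fix a small $\epsilon>0$ and let $m_0=\lceil1/\epsilon\rceil$. Then $B_{m_0}\le\gamma+\epsilon$, so restricting the infimum to $m\le m_0$ changes it by a factor of at most $1+\epsilon$. For these $m$ we have $L\le T_m\le m_0L$. Theorem~\ref{thm:upper} therefore gives $C_1\le(1+o(1))T_m$ and $C_2\le(B_m+\epsilon+o(1))n$.

Conversely, let $c$ work in Theorem~\ref{thm:lower} for all $m\le m_0$. Given an encoder, take the least $m<m_0$ with $C_1\le T_{m+1}-c$, or $m=m_0$ if there is none. Then $C_1\ge T_m-c$, by minimality or, for $m=1$, by part (a). Parts (b) and (c) give $C_2\ge(B_m-2\epsilon)n$. Since $T_m\ge L\to\infty$ and $B_m\ge1$, letting $\epsilon\to0$ finishes the proof.
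\end{proof}

\begin{remark}
Suppose that $f=o(K)$, so that $\gamma\to1$. Tolerating only $\delta r$ erasures instead of $r$ lowers $T_1$ by just $\log(1/\delta)$, and lowers $B_1$ from $2$ to $1+\delta+o(1)$. For $f=r$, the optimal cost is
\[
(1+o(1))\inf_{m\ge1}\{m\alpha\log K+(1+1/m)n\beta\},
\]
whatever the value of $r=o(K)$. This includes the ordinary reduce operation. For $r=1$, a linear encoder computes $\sum_iA_iM_i$ from the data $M_i$, with invertible matrices $A_i$, and each processor can apply $A_i^{-1}$ first. The optimality of the pipelined cost $(\sqrt{\alpha\log K}+\sqrt{n\beta})^2$ for reduce is listed as open in \cite{jlg}. When $\alpha\log K=n\beta$, it exceeds the optimum by a factor $4/3+o(1)$.
\end{remark}

For MDS codes we can locate the changes in bandwidth much more precisely. Fix a field as in Theorem~\ref{thm:main}. Let $B^*(T)$ be the infimum of $C_2/n$ over all $n$ and all encoders with at most $T$ rounds.

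\begin{theorem}\label{thm:mds}
Let $f=r\le K$ and $K\ge2$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0$ such that $B^*(T)=\Theta(2^{\Lambda-T})$ for $\log K+c_0\le T\le\Lambda$, with absolute implied constants.
\item[(b)] For every $m\ge1$ and $\epsilon>0$ there is $c$ such that
\[
\big|B^*(T)-\max\{1+1/m,\gamma\}\big|\le\epsilon\qquad\text{for }m\Lambda+c\le T\le(m+1)\Lambda-c.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For large $c_0$ and $c$, the ranges are empty unless $K$ is large. The upper bound in (a) follows from Theorem~\ref{thm:conn}(a) with $s=\lfloor T-\log K-c_0\rfloor$: scale by $n$, round up, apply Lemma~\ref{lem:cut}, and let $n\to\infty$. The upper bound in (b) is Theorem~\ref{thm:upper} with $n\to\infty$.

For the lower bounds, fix a parity processor $v$ and a window $I$ of $\ell$ rounds. A path through $I$ that ends at $v$ is determined by the rounds in which it uses message edges. So there are $\binom\ell j$ such paths with $j$ message edges. For $j\ge1$, each contains an edge of capacity at most $b_I/j$. Decomposing flows into paths and summing over systematic $u$ gives
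\[
\sum_u\mu_I(\{u\},\{v\})\le b_I\sum_{j=1}^\ell\frac1j\binom\ell j\le2b_I\sum_{j=0}^\ell\frac1{j+1}\binom\ell j\le\frac{2^{\ell+2}}{\ell+1}\,b_I .
\]
Put $\theta=2^{\ell+2}/(K(\ell+1))$. Some $u$ has $\mu_I(\{u\},\{v\})\le\theta b_I$, so \eqref{eq:window} gives
\begin{equation}\label{eq:fine}
n\le C_2-(1-\theta)b_I.
\end{equation}

For (a), pad the schedule to $T$ rounds with rounds of load zero, and let $I$ be all of it. Then $n\le\theta C_2\le4\cdot2^{T-\Lambda}C_2$.

For (b), let $\ell=\lfloor\Lambda-c'\rfloor$ for a large constant $c'$, and take $c\ge(m+1)(c'+1)$. Since $\Lambda\ge2c$, we have $\theta\le8\cdot2^{-c'}$. Pad the schedule to $m+1$ windows of $\ell$ rounds and add their inequalities \eqref{eq:fine}. This gives $C_2\ge n(m+1)/(m+\theta)$, which is at least $(1+1/m-\epsilon)n$ for large $c'$. Theorem~\ref{thm:lower}(b) supplies the term $\gamma$.
\end{proof}

We finally return to the FFT of length $N=N_1N_2$. In Step 8 of \cite[Algorithm 2]{jlg}, each of $K$ processors holds $N_2/K$ columns of length $N_1$, where $K=o(N_2)$. Parity columns must be formed before a transform of length $N_1$ is applied to every column. That paper compares this step with a minimum-round transpose, which has bandwidth $\frac N{2K}\log K$ \cite{bruck}.

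\begin{corollary}\label{cor:fft}
For every $\epsilon>0$ there is $c$ such that, for all large $K$ and all $1\le P-K\le K$, this step can be performed with an MDS array code, in exact complex arithmetic, at cost at most
\[
(\Lambda+c)\,\alpha+\Big((2+\epsilon)\frac NK+(\Lambda+c)N_1\Big)\beta .
\]
As $K\to\infty$ with $K=o(N_2)$, its bandwidth is $o\big(\frac NK\log K\big)$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:upper} over $\mathbb C$ with $m=1$, $f=r=P-K$ and $n=N_2/K$. Apply the same encoder to all $N_1$ rows at once, so that each transmitted symbol becomes a column. The encoding multiplies the data matrix on the right. It therefore commutes with the column transforms, and any $K$ transformed blocks determine the output. Finally, $N_1=o(N/K)$.
\end{proof}

The corollary concerns this encoding step only. Its number of rounds is asymptotically that of one transpose, and as in \cite{jlg} the final decoding is not counted.

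\section{Future Work}
Our construction needs a field of up to exponential size, and we have no bound on its numerical conditioning over $\mathbb C$. Explicit, well-conditioned codes with moderate constants would be needed in practice. Recovering $r$ erased processors of an MDS code is itself an encoding problem, so our lower bounds apply to it. We do not know whether one code can meet them for all erasure patterns at once. It would also be useful to determine the cost when processors may fail during the encoding.

\end{document}
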